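\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{{\widetilde\lambda}}
\newcommand{\tn}{{\widetilde\nu}}
\newcommand{\tB}{{\widetilde B}}
\newcommand{\tf}{{\widetilde f}}
\newcommand{\ug}{{\underline\gamma}}
\newcommand{\og}{{\overline\gamma}}

\begin{document}

\title{When Does the Prospect of a Preference Switch\\ Make an Investor More Cautious?}
\author{Claude}
\date{Autonomous unpublished manuscript}
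\maketitle

\begin{abstract}
An investor in a Black--Scholes market expects that a life event will make her more risk averse. The event is independent of the market and has a positive continuous hazard rate. Her relative risk aversion, before and after it, is bounded away from zero and infinity. We determine exactly which changes in the law of the event reduce the pre-event stock holding of every such investor: both the hazard rate and the hazard rate conditional on the event occurring before the horizon must increase. This criterion is the same in every market, and it remains necessary if only isoelastic investors are considered while the market varies. In particular, raising a constant hazard rate never increases the stock holding. For time-dependent rates, a pointwise higher hazard is not enough. For an isoelastic investor whose risk aversion rises from $\gamma_1\ge 1/2$ to $\gamma_2$, it is enough in all markets if and only if $\gamma_2^2\le\gamma_1$. If $\gamma_2\ge1$, it fails in every market. If $\gamma_2$ is large enough, a higher hazard can multiply the stock holding at some wealth level by any prescribed factor.
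\end{abstract}

\section{Introduction}\label{sec:intro}

Becoming a parent or falling seriously ill can leave a person more risk averse for years (Kettlewell \cite{Kettlewell}; Decker and Schmitz \cite{DS}). Huang, Ignat, Pirvu, and Vafadar \cite{HIPV} recently built this observation into Merton's problem. In their model, an event independent of the market raises the relative risk aversion of the terminal utility from $\gamma_1$ to $\gamma_2$. For a constant hazard rate and $0<\gamma_1<\gamma_2<1$, they express the optimal portfolio through a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation. That solution is not explicit, and the first economic question about the model remains open: {\it if the event becomes more likely, does the investor hold less stock while she waits for it?}

This paper answers the question for general utilities and time-dependent hazards. Let $\theta$ be the event time, $\lambda$ its hazard rate, and $T$ the horizon. The hazard rate of $\theta$ conditional on $\theta\le T$ is
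\begin{equation}\label{kappa}
\kappa(t):=\frac{\lambda(t)}{1-\exp(-\int_t^T\lambda(s)\,ds)},\qquad t\in[0,T).
\end{equation}
Our main result, Theorem~\ref{thm:main}, concerns positive continuous hazards and utilities whose relative risk aversion lies between two positive constants. It states that replacing $\lambda$ by $\tl$ lowers the pre-event stock holding of every investor if and only if
\[
\tl\ge\lambda\qquad\hbox{and}\qquad\widetilde\kappa\ge\kappa .
\]
(Comparisons are understood in the weak sense.) Both conditions hold when the hazard is multiplied by a constant larger than one. In the model of \cite{HIPV}, and for all $0<\gamma_1<\gamma_2$, the proportion of wealth held in the stock therefore falls with the hazard rate and rises with wealth (Corollary~\ref{coro}).

The second condition may be unexpected, because a higher hazard only moves probability toward the more risk-averse state. It is needed because timing matters. An event shortly before $T$ leaves no time to reduce risk, so the investor must protect herself against it in advance. This protection can make wealth much more valuable at the margin to the self who has not yet experienced the event. That self is the less risk-averse one, and she then gains weight in today's decision.

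The effect is present for isoelastic utilities, and Theorem~\ref{thm:crra} locates it. If $\gamma_1\ge1/2$, a higher hazard always lowers the stock holding, in all markets, exactly when $\gamma_2^2\le\gamma_1$. If $\gamma_2\ge1$, there are counterexamples in every market, and their size is unbounded as $\gamma_2\to\infty$. We do not determine the threshold for $\gamma_1<1/2$, where the same formula does not always hold (Remark~\ref{rem:small}).

The proofs split the pre-event problem into two operations. Exposure to the event is linear in the marginal value of wealth, while trading is linear in the inverse of that function. The positive results come from inequalities preserved by both operations. For necessity in Theorem~\ref{thm:main}, we construct investors whose current marginal value, read across wealth levels, reproduces the odds of the event across future dates.

Let us place these results in the literature. The reduction of a random time to a running utility of wealth is standard (Bouchard and Pham \cite{BP}; Blanchet-Scalliet et al.\ \cite{BEJM}). Federico, Gassiat, and Gozzi \cite{FGG} proved regularity for such problems through the semilinear dual equation, for utilities bounded below. We need unbounded utilities as well, so we include a short construction as a tool. Without an event, Xia \cite{Xia} showed that a more risk-averse investor holds less stock, and Borell \cite{Borell} studied monotonicity in wealth. We use Xia's result, together with the variation-diminishing property of the Gaussian kernel (Karlin \cite{Karlin}). It has long been known that uninsurable risk can upset Arrow--Pratt comparisons (Kihlstrom, Romer, and Williams \cite{KRW}; Ross \cite{Ross}). Exact conditions on a change of distribution were obtained for static decisions by Gollier \cite{Gollier} and Athey \cite{Athey}, and Quah and Strulovici \cite{QS} studied changes of discounting in dynamic problems. Recently, Aliyev \cite{Aliyev} showed that the static portfolio chosen under a sum of two utilities need not be monotone in the risk aversion of a summand. Our reversal is different: the two utilities are held fixed, and in that case a static portfolio is monotone in their weights. We know of no earlier characterization of the effect of the law of a preference switch on a dynamic portfolio.

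Section~\ref{sec:model} sets up the model, and Section~\ref{sec:portfolio} constructs the optimal portfolio. Section~\ref{sec:main} proves the main result. Section~\ref{sec:crra} treats isoelastic investors. Two technical proofs are in the appendices.

\section{The Model}\label{sec:model}

Fix $T>0$. A {\it hazard} is a continuous function $\lambda:[0,T]\to(0,\infty)$. Let $W$ be a Brownian motion and $\theta$ an independent random time with
\[
\P(\theta>t)=\exp\Big(-\int_0^t\lambda(s)\,ds\Big),\qquad t\in[0,T].
\]
Set $\epsilon_t:=1$ for $t<\theta$ and $\epsilon_t:=2$ for $t\ge\theta$. We use the augmented filtration generated by $W$ and $\epsilon$.

A {\it market} is a pair $\mu,\sigma>0$, and we write $\xi:=\mu^2/(2\sigma^2)$. The interest rate is zero. A strategy is a predictable proportion $\zeta$ with $\int\zeta_u^2\,du<\infty$ a.s., and it generates the wealth
\begin{equation}\label{wealth}
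dX_u=X_u\zeta_u(\mu\,du+\sigma\,dW_u).
\end{equation}

\begin{definition}
An {\it investor} is a pair $U_1,U_2\in C^2(0,\infty)$ with $U_i'>0$ such that, for some constants $0<\ug\le\og$,
\begin{equation}\label{RRA}
\ug\le-\frac{xU_1''(x)}{U_1'(x)}\le-\frac{xU_2''(x)}{U_2'(x)}\le\og\qquad\forall x>0.
\end{equation}
She is {\it isoelastic} if $U_i'(x)=x^{-\gamma_i}$ with $0<\gamma_1<\gamma_2$.
\end{definition}

The value function is
\[
v(t,x,i):=\sup_\zeta\E\big[U_{\epsilon_T}(X_T)\,\big|\,X_t=x,\ \epsilon_t=i\big].
\]
The expectation is well defined in $[-\infty,\infty)$, by Fenchel's inequality and the budget constraint.

\subsection{The Pre-Event Problem}

We work with the remaining time $\tau=T-t$. Let $V_i(\tau,x)$ be Merton's value function for the fixed utility $U_i$, so that $v(t,x,2)=V_2(\tau,x)$. For a finite measure $\nu$ on $[0,T]$, define $B(\tau):=\nu([0,\tau])$ and
\begin{equation}\label{Vnu}
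V^\nu(\tau,x):=\sup_\zeta\E\Big[U_1(X_\tau)+\int_{[0,\tau]}V_2(s,X_{\tau-s})\,\nu(ds)\Big],
\end{equation}
where $X_0=x$ and $\zeta$ is adapted to $W$. With a hazard $\lambda$ we associate the measure for which
\begin{equation}\label{B}
B(\tau)=\exp\Big(\int_{T-\tau}^T\lambda(s)\,ds\Big)-1=\frac{\P(T-\tau<\theta\le T)}{\P(\theta>T)}.
\end{equation}
Thus $B$ gives the odds that the event will still occur before the horizon. Up to time $\theta$, every strategy agrees with one adapted to $W$, and after $\theta$ Merton's strategy for $U_2$ is optimal. Integrating out $\theta$ gives
\begin{equation}\label{reduction}
v(T-\tau,x,1)=\frac{V^\nu(\tau,x)}{1+B(\tau)}.
\end{equation}

\subsection{The Inverse Marginal Value}

Let $\mathcal M$ be the set of positive $f\in C^1(0,\infty)$ with $\ug\le-xf'/f\le\og$. For $f\in\mathcal M$, put
\[
I_f(r):=f^{-1}(e^{-r}),\qquad r\in\R.
\]
Then $I_f'/I_f$ is the relative risk tolerance $-f/(xf')$ at $x=I_f(r)$. Let $P_\tau$ be convolution with the centered Gaussian density of variance $2\xi\tau$, and define $M_\tau f$ by
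\[
I_{M_\tau f}:=P_\tau I_f.
\]
The classical solution of Merton's problem \cite[Chapter 3]{KS} reads as follows. If the terminal marginal utility is $f\in\mathcal M$, then the marginal value with time $\tau$ remaining is $e^{-\xi\tau}M_\tau f$, and the optimal proportion is $\mu/\sigma^2$ times its relative risk tolerance. Accordingly, we set
\[
f_i(\tau):=M_\tau U_i',\qquad f^\nu(\tau):=e^{\xi\tau}V^\nu_x(\tau,\cdot).
\]
For an isoelastic investor, $f_i(\tau,x)=e^{\xi\tau/\gamma_i}x^{-\gamma_i}$.\footnote{The post-event value thus carries the factor $e^{\xi\tau(1-\gamma_2)/\gamma_2}$, rather than the factor $e^{-\xi\tau}$ displayed in \cite{HIPV}. No result of \cite{HIPV} is used below.}

Part (iii) of the next lemma is the comparison theorem of Xia \cite{Xia} in our setting.

\begin{lemma}\label{lem:flow}
\begin{itemize}
\item[(i)] $M_\tau$ maps $\mathcal M$ into itself, preserves pointwise order, and commutes with multiplication by positive constants.
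\item[(ii)] If $u$ and $w>0$ are continuous with at most exponential growth and $u/w$ is nonincreasing, then so is $P_\tau u/P_\tau w$.
\item[(iii)] If $f,g\in\mathcal M$ and $g/f$ is nonincreasing, then so is $M_\tau g/M_\tau f$.
\end{itemize}
\end{lemma}

\begin{proof}
The inequalities $I/\og\le I'\le I/\ug$ are linear in $I$. Moreover, $f\le g$ means $I_f\le I_g$, and $I_{cf}=I_f(\cdot+\log c)$. This gives (i).

Suppose $h\ge0$ on $(-\infty,r_0)$ and $h\le0$ on $(r_0,\infty)$. Differentiation under the integral shows that $e^{(r-r_0)^2/(4\xi\tau)}P_\tau h(r)$ is nonincreasing. Hence $P_\tau$ preserves the property of never passing from a negative to a positive value. For (ii), apply this to $u-cw$ for all $c\in\R$. For (iii), apply it to $I_g-I_{cf}$ for all $c>0$, noting that this difference has the sign of $g-cf$ at $x=I_{cf}(r)$.
\end{proof}

\section{The Optimal Pre-Event Portfolio}\label{sec:portfolio}

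If $\nu$ has finite support, \eqref{Vnu} is a finite sequence of Merton problems. By backward induction, $f^\nu$ starts from $U_1'$ and is built by two operations:
\begin{equation}\label{scheme}
f\mapsto M_hf\ \ \hbox{between atoms},\qquad f\mapsto f+mf_2(s)\ \ \hbox{at an atom of mass $m$ at $s$}.
\end{equation}
Both preserve $\mathcal M$. For general $\nu$ and given $\tau$, the {\it $n$-th discretization} of $\nu$ moves the mass of each interval $((j-1)\tau/n,j\tau/n]$ to its right endpoint.

\begin{lemma}\label{lem:stable}
For every finite measure $\nu$, $V^\nu(\tau,\cdot)$ is finite, concave, and $C^1$. The function $x^{\ug}f^\nu$ is nonincreasing in $x$, and $x^{\og}f^\nu$ is nondecreasing. If $\tau_n\to\tau$ and $\nu_n|_{[0,\tau_n]}\to\nu|_{[0,\tau]}$ weakly, then $V^{\nu_n}(\tau_n,\cdot)\to V^\nu(\tau,\cdot)$ in $C^1_{\rm loc}$. Moreover:
\begin{itemize}
\item[(i)] $f^\nu/f_1$ is nonincreasing and $f^\nu/f_2$ is nondecreasing in $x$.
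\item[(ii)] $f^\nu\ge\max\{f_1,Bf_2\}$. If $U_2'\le cU_1'$, then $f^\nu\le(1+cB)f_1$.
\item[(iii)] If $\tn\le C\nu$ with $C\ge1$, then $f^{\tn}\le Cf^\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\widehat V^\nu$ be the value of \eqref{Vnu} over strategies with $|\zeta|\le\mu/(\sigma^2\ug)$. The functions $U_1$ and $V_2$ are continuous and bounded by powers of $x$ and $1/x$. Hence $\E U_1(X_u)$ and $\E V_2(s,X_u)$ are bounded and equicontinuous in $(s,u)$ over these strategies. It follows that $\widehat V^\nu(\tau,x)$ is continuous in $(\tau,\nu)$ in the stated sense.

For finitely supported $\nu$, the optimal strategy obeys this bound, so $V^\nu=\widehat V^\nu$. For any strategy, $\E V_2(s,X_{\tau-s})$ is nondecreasing in $s$, by the supermartingale property of Merton's value. The discretizations $\nu_n$ of a general $\nu$ therefore satisfy
\[
\widehat V^\nu\le V^\nu\le V^{\nu_n}=\widehat V^{\nu_n}\to\widehat V^\nu .
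\]
Thus $V^\nu=\widehat V^\nu$ in general.

For finitely supported measures, (i)--(iii) follow by induction from \eqref{scheme} and Lemma~\ref{lem:flow}. The logarithms of their marginal values are uniformly Lipschitz in $\log x$ and bounded below by $\log f_1$. Pointwise convergence of the concave values therefore implies convergence in $C^1_{\rm loc}$. All the inequalities pass to the limit, and the same argument then applies to any convergent sequence $(\tau_n,\nu_n)$.
\end{proof}

\begin{theorem}\label{thm:exist}
For every investor, market, and hazard, $v(\cdot,\cdot,1)$ is continuous on $[0,T]\times(0,\infty)$. For $t<T$ it is a classical solution, with $v_{xx}<0$, of
\begin{equation}\label{HJB}
v_t-\xi\frac{v_x^2}{v_{xx}}+\lambda(t)\big(v(t,x,2)-v\big)=0,\qquad v(T,x,1)=U_1(x).
\end{equation}
It is optimal to hold the proportion
\[
\zeta^\lambda(t,x):=-\frac{\mu\,v_x(t,x,1)}{\sigma^2x\,v_{xx}(t,x,1)}
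\]
until the event, and to follow Merton's strategy for $U_2$ afterwards. The function $I(\tau,r):=I_{f^\nu(\tau)}(r)$ is $C^{1,2}$ for $\tau>0$ and satisfies
\begin{equation}\label{Ieq}
I_\tau=\xi I_{rr}+B'(\tau)\,\frac{f_2}{f^\nu}(\tau,I)\,I_r.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

By Lemma~\ref{lem:stable}(i), $\zeta^\lambda$ lies between the Merton proportions of $U_2$ and $U_1$. Objects belonging to a second hazard $\tl$ will carry a tilde. By \eqref{reduction},
\begin{equation}\label{AP}
\zeta^{\tl}(T-\tau,\cdot)\le\zeta^\lambda(T-\tau,\cdot)\quad\Longleftrightarrow\quad f^{\tn}(\tau)/f^\nu(\tau)\ \hbox{is nonincreasing in $x$}.
\end{equation}

Below, the {\it maximum principle} means the following fact \cite[Chapter 2, Theorem 9]{Friedman}. Suppose $u$ is continuous on a closed time strip over $\R$, has at most exponential growth, and is initially nonpositive. Suppose also that $u_\tau\le au_{rr}+bu_r+cu$ classically inside the strip, with $a>0$ and $b$ bounded and $c$ bounded above. Then $u\le0$.

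\section{The Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\lambda,\tl$ be hazards, and define $\kappa,\widetilde\kappa$ by \eqref{kappa}. The following are equivalent.
\begin{itemize}
\item[(i)] $\tl\ge\lambda$ and $\widetilde\kappa\ge\kappa$ on $[0,T)$.
\item[(ii)] In every market, every investor has $\zeta^{\tl}\le\zeta^\lambda$ on $[0,T)\times(0,\infty)$.
\item[(iii)] In some market, every investor has $\zeta^{\tl}(0,\cdot)\le\zeta^\lambda(0,\cdot)$.
\item[(iv)] In every market, every isoelastic investor has $\zeta^{\tl}(0,\cdot)\le\zeta^\lambda(0,\cdot)$.
\end{itemize}
\end{theorem}

By \eqref{B}, $\kappa=B'/B$ and $\lambda=\kappa B/(1+B)$ at $t=T-\tau$. Hence (i) is equivalent to
\begin{equation}\label{odds}
k:=\tB/B\ \hbox{ is nondecreasing on $(0,T]$, and }\ k\ge1.
\end{equation}
Clearly (ii) implies (iii) and (iv). We prove the three remaining implications in turn.

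\subsection{Sufficiency}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
By Lemma~\ref{lem:stable} and \eqref{AP}, it suffices to treat the $n$-th discretizations of $\nu$ and $\tn$. Their cumulative masses at the grid points are those of $\nu$ and $\tn$. Let $f,\tf$ be the marginal values generated by \eqref{scheme}. Let $B$ and $kB$ be the masses added so far, with $B=0$ and $k=1$ at the start. We claim that
\begin{equation}\label{induction}
q:=\tf/f\ \hbox{ is nonincreasing, and }\ q\le k.
\end{equation}
This holds initially, and $M_h$ preserves it by Lemma~\ref{lem:flow}.

Consider an atom with masses $m,\widetilde m>0$. By \eqref{odds}, $k_+:=(kB+\widetilde m)/(B+m)\ge k$. Hence $j:=\widetilde m/m\ge k\ge q$. The new ratio is
\[
q_+=\frac{\tf+\widetilde mf_2}{f+mf_2}=j-\frac{f}{f+mf_2}\,(j-q).
\]
Both factors in the last product are nonnegative and nondecreasing, so $q_+$ is nonincreasing. Since $f\ge Bf_2$, we also have
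\[
q_+\le j-\frac{B}{B+m}(j-k)=k_+ .
\]
This proves \eqref{induction}.
\end{proof}

For an isoelastic investor, set $\delta:=\gamma_2-\gamma_1$. Rescaling wealth in \eqref{Vnu} gives
\begin{equation}\label{scaling}
f^{c\nu}(\tau,c^{1/\delta}x)=c^{-\gamma_1/\delta}f^\nu(\tau,x),\qquad c>0.
\end{equation}

\begin{corollary}\label{coro}
For every investor, market, and hazard $\lambda$, the proportion $\zeta^{c\lambda}(t,x)$ is nonincreasing in $c>0$. For an isoelastic investor, $\zeta^\lambda(t,x)$ is also nondecreasing in $x$.
\end{corollary}

\begin{proof}
The first claim holds because $c/(1-e^{-c\Lambda})$ increases in $c$ for each $\Lambda>0$. For the second, the hazard with odds $\tB=cB$, $c>1$, satisfies \eqref{odds}. By \eqref{scaling}, its optimal proportion is $\zeta^\lambda(t,c^{-1/\delta}x)$.
\end{proof}

\subsection{Necessity in a Fixed Market}

We use investors who, in the limit, care only about reaching a target, which the event lowers slightly.

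\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
Fix the market and a constant $c>0$. Let $\Phi$ be the standard normal distribution function.

{\bf Step 1:} The investors. For $K>0$ and $n\in\mathbb N$, put $x_K:=\Phi(K/\sqrt{2\xi})$ and
\[
U_1'(x):=\frac{x^{-1/n}}{1+x^n},\qquad U_2'(x):=\frac{c\,U_1'(x)}{1+(x/x_K)^n}.
\]
These satisfy \eqref{RRA} and $U_2'\le cU_1'$. Write $I_i(\tau,\cdot):=I_{f_i(\tau)}$ and
\[
G(\tau,r):=\frac{f_2}{f_1}\big(\tau,I_1(\tau,r)\big)\in(0,c].
\]
As $n\to\infty$, we have $I_1(0,r)\to1_{\{r>0\}}$ and $I_2(0,r)\to x_K1_{\{r>-\log c\}}$ for a.e.\ $r$. Both functions are bounded by $1+(1+c)e^r$. Hence, locally uniformly for $\tau>0$ and with all derivatives,
\[
I_1\to\Phi\Big(\frac{r}{\sqrt{2\xi\tau}}\Big),\qquad I_2\to x_K\Phi\Big(\frac{r+\log c}{\sqrt{2\xi\tau}}\Big).
\]
It follows that $G\to0$ for $r>K\sqrt\tau$. For $r<K\sqrt\tau$, with $x=\Phi(r/\sqrt{2\xi\tau})$,
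\[
G\to c\exp\Big(-\sqrt{2\xi\tau}\,\big[\Phi^{-1}(x/x_K)-\Phi^{-1}(x)\big]\Big).
\]
Both limits are locally uniform. Now let $r=Kz$ with $0<z<\sqrt\tau$, and let $K\to\infty$. Then $(1-x_K)/(1-x)\to0$, so $(1-x/x_K)/(1-x)\to1$. Since $\Phi'/(1-\Phi)$ is bounded away from zero on $[0,\infty)$, the square bracket tends to $0$.

We can therefore choose $n=n(K)$, independently of the hazard, so that as $K\to\infty$,
\begin{equation}\label{coeff}
\Gamma_K(\tau,z):=\frac{\xi}{K}\frac{\partial_{rr}I_1}{\partial_rI_1}(\tau,Kz)\to-\frac{z}{2\tau},\qquad G_K(\tau,z):=G(\tau,Kz)\to c\,1_{\{z<\sqrt\tau\}}.
\end{equation}
The convergence is locally uniform on $(0,T]\times(0,\infty)$, in the second case away from $z=\sqrt\tau$.

{\bf Step 2:} A transport limit. Define
\[
g_K(\tau,z):=\frac{f^\nu}{f_1}\big(\tau,I(\tau,Kz)\big),\qquad h:=\log g_K.
\]
Then $I(\tau,Kz)=I_1(\tau,Kz+h)$, and $1\le g_K\le1+cB(\tau)$ by Lemma~\ref{lem:stable}(ii). Substituting in \eqref{Ieq} and using $\partial_\tau I_1=\xi\partial_{rr}I_1$, we find
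\begin{equation}\label{heq}
h_\tau=\frac{\xi}{K^2}h_{zz}+\Gamma_K\Big(2h_z+\frac{h_z^2}{K}\Big)+B'G_Ke^{-h}\Big(1+\frac{h_z}{K}\Big),
\end{equation}
where $\Gamma_K$ and $G_K$ are evaluated at $(\tau,z+h/K)$. Fix $s\in(0,T)$ and set $\omega:=s^{-1/2}$. We claim that
\begin{equation}\label{transport}
g_K(T,z_K)\to1+cB(s)\qquad\hbox{whenever }z_K\to\omega T.
\end{equation}

For small $\eps>0$, take continuous functions $\chi^\pm:[0,T]\to[0,1]$ as follows. The function $\chi^+$ equals $1$ on a neighborhood of $[0,(\omega-\eps)^{-2}]$. The function $\chi^-$ has support in $[0,(\omega+\eps)^{-2})$. Both tend to $1_{[0,s]}$ in $L^1$ as $\eps\to0$. Choose $\tau_0\in(0,s)$ with $cB(\tau_0)<\eps$, and $C$ with $C\eps^2>cB(T)$. On the sector $\Sigma:=\{\tau_0\le\tau\le T,\ |z/\tau-\omega|\le\eps\}$, put
\[
g^\pm(\tau,z):=1+c\int_0^\tau B'\chi^\pm\,du\pm\eps(1+\tau)\pm C(z/\tau-\omega)^2.
\]
Then $g^-<g_K<g^+$ on the bottom and the sides of $\Sigma$, and
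\begin{equation}\label{barrier}
g^\pm_\tau+\frac z\tau g^\pm_z=cB'\chi^\pm\pm\eps.
\end{equation}
By \eqref{coeff}, the coefficient $G_K$ in \eqref{heq} satisfies $c\chi^--o(1)\le G_K\le c\chi^++o(1)$, uniformly on $\Sigma$.

Suppose $g_K$ touches $g^+$ in $\Sigma$. At a first contact point,
\[
h_\tau\ge(\log g^+)_\tau,\qquad h_z=(\log g^+)_z,\qquad h_{zz}\le(\log g^+)_{zz}.
\]
The right-hand sides are bounded independently of $K$, since $g^+=g_K\ge1$ there. Then \eqref{heq} gives $g^+_\tau+(z/\tau)g^+_z\le cB'\chi^++o(1)$, which contradicts \eqref{barrier} for large $K$. The same argument with reversed inequalities excludes contact with $g^-$. Letting $K\to\infty$ and then $\eps\to0$ proves \eqref{transport}.

{\bf Step 3:} Conclusion. The wealth $x^K(s):=I_1(T,KT/\sqrt s)$ is decreasing in $s$ and does not depend on the hazard. Since $h$ is bounded, it equals $I(T,Kz_K)$ with $z_K\to\omega T$. Applying \eqref{transport} to both hazards gives
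\[
\frac{f^{\tn}}{f^\nu}\big(T,x^K(s)\big)\to\frac{1+c\tB(s)}{1+cB(s)}.
\]
By (iii) and \eqref{AP}, this limit is nondecreasing in $s$. It tends to $1$ as $s\downarrow0$, so $\tB\ge B$. Letting $c\to\infty$ shows that $\tB/B$ is nondecreasing. This is \eqref{odds}.
\end{proof}

\subsection{Necessity for Isoelastic Investors}

\begin{proof}[Proof of (iv)$\Rightarrow$(i)]
For $K\ge1$, take $\xi=K^4$, $\gamma_2=K^3$, and $\gamma_2/\gamma_1=1+1/K$. Regard
\[
\psi:=\log\frac{f^\nu}{f_2}\big(\tau,I(\tau,r)\big)=\gamma_2\log I-r-\frac{\xi\tau}{\gamma_2}
\]
as a function of $\tau$ and $u:=(r+2\xi\tau/\gamma_2)/\sqrt\xi$. Equation \eqref{Ieq} becomes
\[
\psi_\tau=\psi_{uu}+\frac{\psi_u^2}{\gamma_2}+B'e^{-\psi}\Big(1+\frac{\psi_u}{\sqrt\xi}\Big),\qquad\psi(0,u)=Ku.
\]
Since $1/\gamma_2\le I_r/I\le1/\gamma_1$, we have $0\le\psi_r\le1/K$, that is, $0\le\psi_u\le K$. Therefore
\begin{equation}\label{psi}
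B'e^{-\psi}\le\psi_\tau-\psi_{uu}\le\frac1K+\Big(1+\frac1K\Big)B'e^{-\psi},\qquad\psi\ge\max\{Ku,\log B\}.
\end{equation}
The last inequality uses the maximum principle and Lemma~\ref{lem:stable}(ii).

{\bf Step 1:} A limit for $e^{-\psi}$. Let $H^\eps(\tau,u):=\E\max\{K(u+\sqrt2\,W_\tau),\log\eps\}$ for $\eps>0$. By \eqref{psi} and the maximum principle,
\begin{align*}
\psi(\tau,u)&\ge H^{B(\eps)}(\tau-\eps,u)\qquad\hbox{for }\tau>\eps,\\
\psi(\tau,u)&\le H^\eps(\tau,u)+\Big(1+\frac1K\Big)\log\Big(1+\frac{B(\tau)}\eps\Big)+\frac\tau K.
\end{align*}
Indeed, the last right-hand side is at least $\log(\eps+B)$, so it is a supersolution of the upper differential inequality in \eqref{psi}.

Fix $s\in(0,T)$ and put $u_K:=-2\sqrt{s\log K}$. For fixed $\eps$, $\tau$, and $u$, the Gaussian tail estimate gives
\[
H^\eps(\tau,u_K+u)-\log\eps=K^{1-s/\tau+o(1)}.
\]
As $\eps$ is arbitrary and $\psi\ge\log B$, the two bounds yield
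\begin{equation}\label{switch}
e^{-\psi(\tau,u_K+u)}\to\frac{1_{\{\tau<s\}}}{B(\tau)}\qquad\forall u\in\R,\ \tau\in(0,T]\setminus\{s\}.
\end{equation}
The same holds for $\widetilde\psi$ and $\tB$.

{\bf Step 2:} Comparison at equal wealth. Let $\Delta:=\widetilde\psi-\psi$, and let $\eta:=\log(f^{\tn}/f^\nu)$ at the wealth $I(\tau,r)$. Then $\widetilde I(\tau,r-\eta)=I(\tau,r)$. Since $\gamma_2\partial_r\log\widetilde I\in[1,1+1/K]$, it follows that
\[
\Delta=(1+\vartheta)\eta\qquad\hbox{for some }\vartheta=\vartheta(\tau,r)\in[0,1/K].
\]
The ratio $\tB'/B'$ lies between two positive constants. By Lemma~\ref{lem:stable}(iii), $\eta$ and $\Delta$ are bounded uniformly in $K$.

Take $\tau_0\in(0,s)$. By \eqref{psi}, $\Delta_\tau-\Delta_{uu}$ is bounded on $[\tau_0,T]\times\R$, uniformly in $K$. Duhamel's formula from time $\tau_0$, together with \eqref{switch} and dominated convergence, gives
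\[
\lim_{K\to\infty}\eta(T,u_K)=\lim_{K\to\infty}\Delta(T,u_K)=\log k(\tau_0)+\int_{\tau_0}^s\Big(\frac{\tB'}{\tB}-\frac{B'}B\Big)d\tau=\log k(s).
\]
By (iv), $\eta(T,\cdot)$ is nonincreasing. Since $u_K$ decreases in $s$, the function $k$ is nondecreasing.

Finally, fix $K$. Using $e^{-\psi}\le e^{-Ku}$ in \eqref{psi} gives $0\le\psi(T,u)-Ku\le T/K+C_Ke^{-Ku}$, and likewise for $\widetilde\psi$. Thus $\limsup_{u\to\infty}|\eta(T,u)|\le T/K$. By monotonicity, $\eta(T,\cdot)\ge-T/K$. Hence $k\ge1$, and \eqref{odds} holds.
\end{proof}

\section{Isoelastic Investors}\label{sec:crra}

We now fix an isoelastic investor and ask whether the condition on $\kappa$ can be dropped for her. Call her {\it hazard-monotone} in a market if $\tl\ge\lambda$ implies $\zeta^{\tl}\le\zeta^\lambda$ on $[0,T)\times(0,\infty)$, for all hazards $\lambda,\tl$.

\begin{theorem}\label{thm:crra}
Consider an isoelastic investor with $0<\gamma_1<\gamma_2$.
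\begin{itemize}
\item[(i)] If $\gamma_1\ge1/2$ and $\gamma_2^2\le\gamma_1$, she is hazard-monotone in every market.
\item[(ii)] If $\gamma_2^2>\gamma_1$, she is not hazard-monotone when $\mu/\sigma$ is large enough. If $2\gamma_2>1+\gamma_1$, in particular if $\gamma_2\ge1$, she is not hazard-monotone in any market.
\item[(iii)] Fix $\gamma_1$, a market, and $N>1$. For every large enough $\gamma_2$, there are hazards $\tl\ge\lambda$ and a wealth $x$ such that
\[
\zeta^{\tl}(0,x)>N\zeta^\lambda(0,x)\qquad\hbox{and}\qquad\P(\widetilde\theta\le T)<\Big(1+\frac1N\Big)\P(\theta\le T).
\]
\end{itemize}
\end{theorem}

\subsection{A Local Criterion}

The next lemma lets us construct examples from measures with atoms.

\begin{lemma}\label{lem:transfer}
Let $\nu\le\tn$ be nonzero finite measures on $[0,\tau]$, where $0<\tau\le T$. There are hazards $\lambda_n\le\tl_n$ whose marginal values at $\tau$ converge locally uniformly to $f^\nu(\tau)$ and $f^{\tn}(\tau)$, after a common rescaling of wealth and multiplication by a common constant. If $\tau=T$, the ratio of their event probabilities tends to the ratio of the total masses.
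\end{lemma}

\begin{proof}
Choose positive continuous densities $g_n\le\widetilde g_n$ on $[0,\tau]$ that converge weakly to $\nu$ and $\tn$. Put $\lambda_n(T-s):=g_n(s\wedge\tau)/n$, and define $\tl_n$ likewise. By \eqref{B}, $n$ times the measure of $\lambda_n$ has density $g_n(s)\exp(\frac1n\int_0^sg_n)$ on $[0,\tau]$. It therefore converges weakly to $\nu$, and similarly for $\tn$. Now apply \eqref{scaling} and Lemma~\ref{lem:stable}. The last assertion follows from $1-e^{-z}\sim z$ as $z\to0$.
\end{proof}

Write $\ell:=\log x$, $R_i:=1/\gamma_i$, and $p:=1-\gamma_2$. Let $f=f^\nu(\tau)$ with $\nu$ finitely supported, and let $I=I_f$. Each derivative of $f$ in $\ell$ is bounded by a multiple of $f$. Equivalently, each derivative of $I$ in $r$ is bounded by a multiple of $I$. Indeed, the first form of this property is preserved at atoms, and the second between atoms. In the same way, $R_2I<I'\le R_1I$. With primes denoting derivatives in $r$, define
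\[
R:=\frac{I'}I,\qquad D:=R-R_2,\qquad A:=I'-R_2I,\qquad\alpha:=\frac{A'}A,\qquad Q:=pD^2+(D^2)_\ell .
\]
Since $D=A/I$ and $\partial_r=R\,\partial_\ell$, we have $R'=D(\alpha-R)$ and $Q=D^2(p+2(\alpha-R)/R)$. Differentiating once more gives
\begin{equation}\label{Q'}
Q'=\frac{2D^2}R\Big[\alpha'+(\alpha-R)(R_2-\gamma_2R)+(\alpha-R)^2\Big(1+\frac{R_2}R\Big)\Big].
\end{equation}

\begin{proposition}\label{prop:criterion}
The investor is hazard-monotone in a market if and only if $Q$ is nondecreasing in wealth for every $f^\nu(s)$ with $\nu$ finitely supported and $s\in[0,T)$.
\end{proposition}

\begin{proof}
Between atoms, $f_\tau=\xi f-\xi(f^2/f_x)_x$. Write a first-order perturbation of $f$ as $f_2Y$. The corresponding perturbation of $-f^2/f_x$ is
\[
xf_2\big[(2R-\gamma_2R^2)Y+R^2Y_\ell\big]=xf_2\big[(R_2-\gamma_2D^2)Y+R^2Y_\ell\big].
\]
Using $pR_2=R_2-1$, we obtain
\begin{equation}\label{Y}
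Y_\tau=\xi\Big[R^2Y_{\ell\ell}+\big(2RR_\ell+pR^2+R_2-\gamma_2D^2\big)Y_\ell-\gamma_2QY\Big].
\end{equation}
The coefficients and their $\ell$-derivatives are bounded.

We only perturb masses at times $s$ with $B(s)>0$, where $f_2/f$ is bounded. The perturbation $\eta=f_2Y/f$ of $\log f$ is then bounded with all its derivatives. This is clear at an atom. Between atoms it holds because $\eta$, as a function of $r$, evolves into $P_h(I'\eta)/P_hI'$. Hence $Y$ and $Y_\ell$ grow at most exponentially in $\ell$.

Suppose first that $Q$ is always nondecreasing, and let $\tl\ge\lambda$. By \eqref{B}, $\tn\ge\nu$. We may replace both measures by their discretizations. Let $f_2Y$ be the derivative of $f^{\nu+\eps(\tn-\nu)}$ with respect to $\eps\in[0,1]$. Then $Y$ starts from $0$, increases by a nonnegative constant at each atom, and solves \eqref{Y} in between. Thus $Y\ge0$. Differentiating \eqref{Y} gives a linear equation for $Y_\ell$ with source $-\xi\gamma_2Q_\ell Y\le0$. By the maximum principle, $Y_\ell\le0$. Since $f_2/f$ is also nonincreasing, so is $\partial_\eps\log f=Yf_2/f$. Integrating in $\eps$ and using \eqref{AP} proves hazard-monotonicity.

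Conversely, assume hazard-monotonicity, and let $f=f^\nu(s)$. We may take $\nu$ supported in $[0,s]$. We may also take $\nu\ne0$, since otherwise $Q$ is constant. For $\tau\in(s,T]$, apply Lemma~\ref{lem:transfer} to $\nu+m\delta_\tau$ and $\nu+\eps\delta_s+m\delta_\tau$, where $\delta_s$ is the unit mass at $s$. It shows that
\[
\frac{M_{\tau-s}(f+\eps f_2(s))+mf_2(\tau)}{M_{\tau-s}f+mf_2(\tau)}
\]
is nonincreasing. Subtract $1$, multiply by $m/\eps$, and let first $m\to\infty$ and then $\eps\downarrow0$. The limit $Y(\tau,\cdot)$ is nonincreasing, and $Y$ solves \eqref{Y} with $Y(s,\cdot)=1$. Therefore $Y_\tau(s,\cdot)=-\xi\gamma_2Q$ is nonincreasing.
\end{proof}

Define $\varphi(R):=R+\gamma_1\gamma_2R(R_1-R)$. The function $f=x^{-\gamma_1}+x^{-\gamma_2}$ satisfies $\alpha=\varphi(R)$; see \eqref{translate}. The following bounds control all the terms in \eqref{Q'}.

\begin{lemma}\label{lem:invariant}
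Suppose $\gamma_1\ge1/2$ and $\gamma_2^2\le\gamma_1$. Every $f^\nu(\tau)$ with $\nu$ finitely supported satisfies
\begin{gather}
\varphi(R)\le\alpha\le R_1,\label{K1}\\
\alpha'\ge-(R_1-\alpha)(2R_1-\alpha-R).\label{K2}
\end{gather}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:invariant}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crra}}

{\bf Part (i).} We check that the bracket in \eqref{Q'} is nonnegative. Put $d:=R_1-R\ge0$. By \eqref{K1}, we can write $\alpha-R=\omega d$ with $\gamma_1\gamma_2R\le\omega\le1$. In particular, $\omega\ge\omega R_2/R\ge\gamma_1$. The assumption $\gamma_2^2\le\gamma_1$ gives $R_2-\gamma_2R\ge\gamma_2d$. By \eqref{K2}, the bracket is at least
\begin{align*}
d^2\Big[-(1-\omega)(2-\omega)+\gamma_2\omega+\omega^2\Big(1+\frac{R_2}R\Big)\Big]
&=d^2\Big[\omega\Big(3+\gamma_2+\frac{\omega R_2}R\Big)-2\Big]\\
&\ge d^2\big[\gamma_1(3+\gamma_2+\gamma_1)-2\big].
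\end{align*}
This is nonnegative because $\gamma_2>\gamma_1\ge1/2$. Proposition~\ref{prop:criterion} applies.

\medskip
{\bf Part (ii).} Take $\nu=\delta_0$. At $s=0$ we have $\alpha=\varphi(R)>R$, so $\alpha'=\frac{d\varphi}{dR}D(\alpha-R)$. As $x\to\infty$, we have $R\to R_1$, and the bracket in \eqref{Q'} divided by $\alpha-R$ tends to
\[
(1-\gamma_2)(R_1-R_2)+R_2-\gamma_2R_1=R_1(1+\gamma_1-2\gamma_2).
\]
If $2\gamma_2>1+\gamma_1$, this is negative, and the criterion fails in every market.

Now suppose $\gamma_2^2>\gamma_1$. Take $s=T/2$ and let $\xi\to\infty$. The inverse $I_0:=I_{f^\nu(0)}$ satisfies
\[
I_0^{(j)}(r)=R_1^je^{R_1r}+R_2^je^{R_2r}+o\big(e^{R_1r}+e^{R_2r}\big)\qquad\hbox{as }|r|\to\infty,\quad j=0,1,2.
\]
An exponential tilt of a Gaussian law has the same variance, and its mass on a fixed compact set vanishes as the variance grows. Hence
\begin{equation}\label{dualsum}
e^{\xi sR_1R_2}(P_sI_0)\big(r-\xi s(R_1+R_2)\big)\to I_*(r):=e^{R_1r}+e^{R_2r},
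\end{equation}
together with two derivatives. Monotonicity of $Q$ is unaffected by translating $I$ or multiplying it by a constant, and $Q$ involves only $I$, $I'$, and $I''$. If the criterion held along a sequence $\xi\to\infty$, then $Q$ would be nondecreasing for $I_*$. But $I_*$ has $\alpha\equiv R_1>R$. As $r\to\infty$, its bracket in \eqref{Q'} divided by $\alpha-R$ tends to $R_2-\gamma_2R_1<0$. This is a contradiction.

\medskip
{\bf Part (iii).} As $\gamma_2\to\infty$, we have $I_0(r)\to\max\{1,e^{R_1r}\}$, with the bound $I_0(r)\le\max\{1,(2e^r)^{R_1}\}$. Hence $f^{\delta_0}(T)$ converges in $C^1_{\rm loc}(1,\infty)$ to the function $f_\infty$ defined by
\[
I_{f_\infty}=P_T\max\{1,e^{R_1r}\}.
\]
Up to a constant factor, this is the marginal value under the constraint $X_T\ge1$. It satisfies $f_\infty(1+)=\infty$.

Let $L:=2N$, and choose $x_0>1$ with $f_\infty(x_0)>L^2f_1(T,x_0)$. Define $m$ by $mf_2(T,x_0)=Lf_1(T,x_0)$, and note that $m\to\infty$ as $\gamma_2\to\infty$. Put $\nu:=m\delta_T$ and $\tn:=\delta_0+m\delta_T$, so that
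\[
f^\nu(T)=f_1(T)+mf_2(T),\qquad f^{\tn}(T)=f^{\delta_0}(T)+mf_2(T).
\]
At $x_0$, the relative risk aversion $-xf_x/f$ is at least $\gamma_2L/(L+1)$ for the first function. For the second it is at most $\gamma_2/(L+1)+O(1)$. Thus, for large $\gamma_2$, we have $m>N$, and there is $x_1>x_0$ with
\[
\log\frac{f^\nu(T,x_0)}{f^\nu(T,x_1)}>N\log\frac{f^{\tn}(T,x_0)}{f^{\tn}(T,x_1)}.
\]
For large $n$, this inequality persists on a rescaled interval for the hazards of Lemma~\ref{lem:transfer}. At some point $x$ of that interval, the ratio of their relative risk aversions exceeds $N$. This means $\zeta^{\tl_n}(0,x)>N\zeta^{\lambda_n}(0,x)$. The ratio of the event probabilities tends to $1+1/m<1+1/N$. \qed

\appendix

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

Let $w(\tau,y):=\sup_{x>0}\{V^\nu(\tau,x)-xy\}$ and $Z_\tau:=\exp(-\sqrt{2\xi}\,W_\tau-\xi\tau)$. By Lemma~\ref{lem:stable}, $w$ and $w_y$ are continuous. Moreover, $\log(-w_y)$ is Lipschitz in $\log y$, with slopes in $[-1/\ug,-1/\og]$.

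{\bf Step 1:} An integral equation. Let $w_n$ be the conjugate for the $n$-th discretization. Between atoms, $w_n(s+h,y)=\E w_n(s,yZ_h)$. At an atom of mass $m$ at $s$, the function $w_n(\cdot,y)$ increases by $mV_2(s,\bar x)$, where $\bar x$ lies between the maximizers before and after the jump. This follows by inserting each maximizer in the other supremum.

By Lemma~\ref{lem:stable}, both maximizers converge to $-w_y(s,y)$ along grid points tending to $s$. They and their reciprocals are bounded by $C(y^C+y^{-C})$, with $C$ independent of $n$ and $s$. Dominated convergence gives
\begin{equation}\label{duhamel}
w(\tau,y)=\E w(0,yZ_\tau)+\int_0^\tau B'(s)\,\E V_2\big(s,-w_y(s,yZ_{\tau-s})\big)\,ds.
\end{equation}

{\bf Step 2:} Regularity. In the variable $\log y-\xi\tau$, equation \eqref{duhamel} is Duhamel's formula for the heat equation. We use two standard facts on heat potentials of sources with at most exponential growth (see \cite[Chapter 1]{Friedman}). For a locally bounded source, the potential has a continuous space derivative that is locally H\"older in space. If the source is also continuous and locally H\"older in space, locally uniformly in time, the potential is a $C^{1,2}$ solution.

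The source in \eqref{duhamel} is continuous and locally Lipschitz in space. Both it and its space derivative grow at most exponentially. Hence $w\in C^{1,2}$ for $\tau>0$, and
\begin{equation}\label{dualPDE}
w_\tau=\xi y^2w_{yy}+B'V_2(\tau,-w_y).
\end{equation}
Now differentiate \eqref{duhamel} in $\log y$. The first fact shows that $w_{yy}$ is locally H\"older in $y$. The second then gives $w_y\in C^{1,2}$. The slope bounds imply $w_{yy}>0$.

Since $I(\tau,r)=-w_y(\tau,e^{-r-\xi\tau})$, differentiating \eqref{dualPDE} yields \eqref{Ieq}. By conjugation, $V^\nu\in C^{1,2}$, the derivative $V^\nu_{xxx}$ is continuous, and
\[
V^\nu_\tau=-\xi\frac{(V^\nu_x)^2}{V^\nu_{xx}}+B'V_2 .
\]
Together with \eqref{reduction}, this is \eqref{HJB}.

{\bf Step 3:} Optimality. The feedback $\zeta^\lambda$ is bounded, and it is locally Lipschitz in $x$ for $t<T$. The closed-loop equation \eqref{wealth} therefore has a unique strong solution. This solution extends to $T$, and the suprema of $X$ and $1/X$ have all moments. Since $V^\nu$ and $V^\nu_x$ are bounded by powers of $x$ and $1/x$, It\^o's formula shows that
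\[
V^\nu(T-u,X_u)+\int_t^uB'(T-s)V_2(T-s,X_s)\,ds,\qquad u\in[t,T],
\]
is a martingale. Thus $\zeta^\lambda$ attains the supremum in \eqref{Vnu}, and the concatenated strategy attains $v(t,x,1)$. \qed

\section{Proof of Lemma~\ref{lem:invariant}}\label{app:invariant}

The assumptions, together with $\gamma_1<\gamma_2$, imply
\begin{equation}\label{range}
\gamma_2<1,\qquad\delta\le\gamma_2-\gamma_2^2\le\tfrac14,\qquad R_1-R_2\le1.
\end{equation}
Put $F:=R_1A-A'=(R_1-\alpha)A$. Then $\alpha\le R_1$ means $F\ge0$, and \eqref{K2} means that
\begin{equation}\label{K2'}
FIe^{-2R_1r}\ \hbox{ is nonincreasing}.
\end{equation}
The initial function $x^{-\gamma_1}$ has $\alpha=R=R_1$, so it satisfies \eqref{K1} and \eqref{K2}. We show that each operation in \eqref{scheme} preserves these inequalities.

\subsection{Between atoms}

The functions $I$, $A$, and $F$ solve the heat equation. Hence $F\ge0$ is preserved. Also, $\alpha=P_h(\alpha A)/P_hA$ stays in $[R_2,R_1]$.

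Both $R$ and $\alpha$ solve $u_\tau=\xi(u''+2uu')$. Therefore $S:=\alpha-\varphi(R)$ satisfies
\[
\xi^{-1}S_\tau=S''+2\alpha S'+D(\alpha-R)^2\Big(D\frac{d^2\varphi}{dR^2}+2\frac{d\varphi}{dR}\Big).
\]
The last parenthesis equals
\[
2\big[1+\gamma_1\gamma_2(R_1+R_2-3R)\big]\ge2(1+\gamma_1-2\gamma_2)\ge2(1-\gamma_2)^2.
\]
By the maximum principle, $S\ge0$ is preserved. This proves \eqref{K1}.

For \eqref{K2'}, consider the functions at the start of the interval and put $J:=e^{2R_1r}/I$. Since $F/J$ is nonincreasing, so is $P_hF/P_hJ$, by Lemma~\ref{lem:flow}(ii). Furthermore,
\[
\Big(\log\big[P_hJ\cdot P_hI\cdot e^{-2R_1r}\big]\Big)'=\frac{P_h(RI)}{P_hI}-\frac{P_h(RJ)}{P_hJ}.
\]
The two terms are averages of $R$, which is nondecreasing because $\alpha\ge R$. The likelihood ratio of the second averaging measure to the first is proportional to $J/I=e^{2R_1r}/I^2$, which is also nondecreasing. The difference is therefore nonpositive. Multiplying the two nonnegative nonincreasing functions gives \eqref{K2'} for $P_hF$ and $P_hI$.

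\subsection{At an atom}

Let $\rho:=f/f_2$, $\gamma:=1/R$, and $c:=R_1R_2$. Define
\[
a:=\frac{\rho_\ell}\rho=\gamma_2-\gamma,\qquad g:=\gamma-\gamma_1,\qquad b:=\frac{\rho_{\ell\ell}}{\rho_\ell},\qquad q:=b-a.
\]
Then $a_\ell=-\gamma_\ell=aq$. Set $\beta(\gamma):=a+c\gamma g$ and $H:=\beta(\gamma)-b=c\gamma g-q$. From $D=aR/\gamma_2$ and $\alpha-R=RR_\ell/D$, we get
\begin{equation}\label{translate}
\alpha-R=\gamma_2R^2q,\qquad\alpha-\varphi(R)=\gamma_2R^2(b-\delta),\qquad R_1-\alpha=\gamma_2R^2H.
\end{equation}
These identities hold for all $\gamma_1<\gamma_2$. In particular, $f=x^{-\gamma_1}+x^{-\gamma_2}$ has $b=\delta$, hence $\alpha=\varphi(R)$.

By \eqref{translate}, condition \eqref{K1} reads $\delta\le b\le\beta(\gamma)$. Also, $FIe^{-2R_1r}=x^2f^{2R_1}aR^3H$. Differentiating in $\ell$ shows that \eqref{K2'} reads
\begin{equation}\label{Psi}
-b_\ell\le\Psi(\gamma,b):=\beta_\gamma\,aq+H\Big[\frac{2g}{\gamma_1}-q\Big(1+\frac{3a}\gamma\Big)\Big],
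\end{equation}
where $\beta_\gamma=c(\gamma+g)-1\ge R_2-1>0$.

An atom adds a constant to $\rho$. At each wealth, this leaves $b$ and $b_\ell$ unchanged and increases $\gamma$. Since $\beta$ is increasing, \eqref{K1} is preserved.

It remains to show that $\Psi_\gamma\ge0$ whenever $\gamma_1\le\gamma\le\gamma_2$ and $\delta\le b\le\beta(\gamma)$. On this set, $a$, $g$, $q$, and $H$ are nonnegative. At fixed $b$, we have $a_\gamma=-1$, $g_\gamma=q_\gamma=1$, and $H_\gamma=\beta_\gamma$. Hence
\[
\Psi_\gamma=2caq+\beta_\gamma\Big[a+\frac{2g}{\gamma_1}-q\Big(2+\frac{3a}\gamma\Big)\Big]+H\Big[\frac2{\gamma_1}-1-\frac{3a}\gamma+\frac{3\gamma_2q}{\gamma^2}\Big].
\]
Substituting $1/\gamma_1=c(\gamma+a)$ and $q=c\gamma g-H$ turns the first bracket into
\[
a(1-cg)+H\Big(2+\frac{3a}\gamma\Big).
\]
This is nonnegative, since $cg\le c\delta=R_1-R_2\le1$. The second bracket is at least $(2-\gamma_1-3\delta)/\gamma_1$, which is positive by \eqref{range}. Thus \eqref{Psi} is preserved. \qed

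\begin{remark}\label{rem:small}
Theorem~\ref{thm:crra}(i) is false without some lower bound on $\gamma_1$. Suppose an investor is hazard-monotone in every market, and let $f_*$ have the inverse $I_*$ of \eqref{dualsum}. Placing a second atom at $T/2$ in the proof of part (ii) shows that $Q$ is nondecreasing for $f_*+mx^{-\gamma_2}$, for every $m>0$. Compute $\rho=x^{\gamma_2}f_*$ and $b$ for $f_*$. As $m\to\infty$, we have $\gamma_2^4m^2Q\to\rho_\ell^2(p+2b)$. Hence $pb+2b^2+b_\ell\ge0$.

For $f_*$ we have $H=0$, so $b=\beta(\gamma)$ and $b_\ell=-\beta_\gamma aq$. Take $\gamma_1=0.01$ and $\gamma_2=0.1$, so that $\gamma_2^2=\gamma_1$. At the wealth where $\gamma=0.03$, we find $a=0.07$, $q=0.6$, $b=0.67$, and $\beta_\gamma=49$. Then $pb+2b^2+b_\ell=1.5008-2.058<0$. This investor is therefore not hazard-monotone in every market.
\end{remark}

\end{document}
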